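\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\util}{\mathsf{u}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\result}[2]{\begin{quote}\textbf{Theorem~\ref{#1}} (informal). \emph{#2}\end{quote}}

\title{Small-Support Strategies of Blotto Games:\\ Efficient Approximation Schemes and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Colonel Blotto} game, two players split their troops over weighted battlefields, and each battlefield goes to the larger force. We ask how well a player can do by randomizing over at most $c$ pure strategies, when the goal is either to reach a utility $u$ with the highest probability or to maximize the guaranteed expected utility. For constant $c$, Behnezhad et al.\ (EC 2019) gave polynomial time approximation schemes. The exponents of their running times grow with $1/\eps$, their discrete schemes are polynomial only in the number of troops, and two of their four theorems assume slack between the budgets.

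We remove all three limitations. For every constant $c$ and both objectives, in the discrete and the continuous game, we give a deterministic \emph{efficient} scheme: the exponent does not depend on $\eps$, troops are given in binary, and the budgets are arbitrary. For expected utility, $c$ may even be part of the input, provided that the opponent has at most a constant times as many troops.

We also show that, unless $\mathrm P=\mathrm{NP}$, there is no fully polynomial scheme in the discrete game for any $c\ge1$ and either objective, nor in the continuous game for any $c\ge 2$ and the first objective.
\end{abstract}

\section{Introduction}

The Colonel Blotto game goes back to Borel~\cite{Borel} and is a standard model of competition under a budget. Two players distribute $n$ and $m$ troops over $k$ battlefields, and each collects the weights of the battlefields that he wins. In an election, for instance, the battlefields are states and the troops are campaign funds. A candidate there cares about the probability of reaching a threshold $u$, which motivates the \emph{$(u,p)$-maximin} objective of~\cite{BBD18} alongside the usual expected utility.

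If any mixed strategy is allowed, expected utility is well understood. The discrete game can be solved exactly in time polynomial in $n,m,k$~\cite{ADH,BDD}, and approximately in time polylogarithmic in the number of troops~\cite{BHKLL}. Bichler and Ghosh~\cite{BGa} recently gave a fully polynomial scheme for additive equilibria of the continuous game. The threshold objective without a support bound is studied in~\cite{BBD18,DSST}.

A player who must prepare every allocation in advance can afford only a few of them. For general games, optimizing under such a restriction is approached by mixed integer programming~\cite{ACLK}. For Colonel Blotto, Behnezhad, Blum, Derakhshan, Hajiaghayi, Papadimitriou and Seddighin~\cite{BBD19} gave a polynomial time approximation scheme (PTAS) for every constant support size $c$, for both objectives and both variants of the game. To our knowledge these are still the best guarantees for a prescribed $c$. The later small-support scheme of Bichler and Ghosh~\cite{BGb} solves a different problem: its error is additive in the total weight, and its support grows as $\eps$ shrinks.

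The schemes of~\cite{BBD19} have three limitations. First, they enumerate at least $n^{\mathrm{poly}(1/\eps)}$ cases in the discrete game and $k^{\mathrm{poly}(1/\eps)}$ cases in the continuous game. Second, the discrete schemes are not polynomial when $n$ and $m$ are written in binary. Third, the continuous threshold scheme assumes $n\ge(1+\eps)m/\lfloor(1-p)c+1\rfloor$, and the discrete expected-utility scheme assumes $n\ge(1+\eps)m/c$.

For every constant $c$, we give an \emph{efficient} PTAS (EPTAS), one whose exponent is independent of $\eps$, that has none of these limitations. In three of the four settings we also show that a fully polynomial scheme (FPTAS) would imply $\mathrm P=\mathrm{NP}$; in the continuous game this needs $c\ge2$.

\section{Preliminaries}

\paragraph{The game.} An instance $\mathcal B(n,m,w)$ has integer budgets $n\ge1$ and $m\ge0$ and positive integer weights $w_1,\dots,w_k$. Pure strategies of players 1 and 2 are nonnegative vectors $x,y$ with $\sum_i x_i\le n$ and $\sum_i y_i\le m$. They are integral in the \emph{discrete} game and real in the \emph{continuous} game. As in~\cite{BBD19}, ties go to player 2, so player 1 receives $\util(x,y)=\sum_{i:x_i>y_i}w_i$.

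\paragraph{Plans and columns.} A \emph{plan} is a tuple $X=(x^1,\dots,x^c)$ of pure strategies of player 1. A \emph{$c$-strategy} is a plan together with a distribution on $[c]=\{1,\dots,c\}$. The \emph{column} of battlefield $i$ is $X_i=(x_i^1,\dots,x_i^c)$. A response $y$ \emph{stops} strategy $j$ on $i$ if $y_i\ge x_i^j$. On a column $z$, stopping all strategies of a set $R\subseteq[c]$ costs
\[
z[R]=\max_{j\in R}z^j,\qquad z[\emptyset]=0 .
\]
Columns are \emph{aligned} if a single permutation sorts all of them. On the columns sorted by a given permutation, $z\mapsto z[R]$ is linear.

\paragraph{The objectives.} A $c$-strategy is \emph{$(u,p)$-maximin} if, against every $y$, it obtains at least $u>0$ with probability at least $p$. We write $p_c(u)$ for the largest such $p$, and $\opt_c$ for the largest expected utility that a $c$-strategy guarantees against every $y$.

\paragraph{Running times.} $L$ denotes the binary length of the input. The letter $f$ denotes a computable nondecreasing function of the parameters shown, with $\eps$ and $\eta$ entering through their reciprocals. It may change from line to line. Constants in $O(\cdot)$ are absolute. We use the theorem of Lenstra and Kannan~\cite{Lenstra,Kannan}: a system of rational linear inequalities in $d$ integer variables can be solved, or shown infeasible, in time $f(d)$ times a fixed polynomial in its length.

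\section{Our Results \& Techniques}

Our main result loses a factor $1-\eps$ in the threshold, and nothing in the probability, the budget or the support size.

\result{thm:main}{In both variants and for all budgets, a $((1-\eps)u,p_c(u))$-maximin $c$-strategy can be found in time $f(c,\eps)\,k^{O(4^c)}L^{O(1)}$.}

Two obstacles stand in the way. The first is that rounding leaves $\Theta(\log k)$ distinct weights. Low-weight battlefields cannot simply be pooled, because troops are indivisible and we may not waste even one. We let the lightest battlefields pass their troops to heavier ones. This leaves the heavier ones with so many troops that they can be cut into equal pieces, and the number of distinct weights becomes a constant.

The second obstacle is to decide how many battlefields of each weight receive each column. Budget slack is what allows~\cite{BBD19} to round these counts in the continuous game. Without slack they are needed exactly, and there are $f(c,\eps)$ of them. The constraints are bilinear in the counts and the columns, but the counts enter as coefficients in at most $c+2^c$ of them. Two exchange arguments then give a solution in which the \emph{product} of the free counts is at most $f(c,\eps)k^{O(4^c)}$. Such count vectors are few enough to enumerate.

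The same algorithm handles expected utility, where the budget ratio takes the place of $c$ in the running time.

\result{thm:exp}{Let $h=\lfloor m/n\rfloor+1$. In both variants and for any $c$, a $c$-strategy guaranteeing $(1-\eps)\opt_c$ can be found in time $f(h,\eps)\,k^{O(h^2)}L^{O(1)}$.}

Since $\opt_c=0$ when $c<h$, this is an EPTAS for every constant $c$. It is also an EPTAS for unbounded $c$ when $m=O(n)$.

\result{thm:hard}{Unless $\mathrm P=\mathrm{NP}$, there is no FPTAS in the discrete game for either objective and any fixed $c\ge1$, nor in the continuous game for the threshold objective and any fixed $c\ge2$.}

We leave open whether the continuous expected-utility problem has an FPTAS, and whether the exponent in Theorem~\ref{thm:main} can be made independent of $c$. Our functions $f$ are very large, and we make no claim of practicality.

\paragraph{Borrowed ideas.} From~\cite{BBD19} we take non-losing sets, the heavy--light distinction, linearization by fixing the order within each column, and the balancing of battlefields of equal weight. The pigeonhole argument in Lemma~\ref{lem:counts} descends from Eisenbrand and Shmonin~\cite{ES}; product bounds for integer \emph{linear} programs appear in~\cite{Klein,AAJO}. Vertex and sampling arguments related to those in Lemmas~\ref{lem:cont} and~\ref{lem:sparse} appear in~\cite{BGa} and~\cite{BGb}, respectively.

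\subsection{Paper Outline}
Section~\ref{sec:prob} reduces the threshold objective to a problem without probabilities. Section~\ref{sec:cont} reduces the continuous game to the discrete one, which Section~\ref{sec:disc} solves. Section~\ref{sec:exp} treats expected utility, and Section~\ref{sec:hard} proves hardness.

\section{Probabilities Over the Support}\label{sec:prob}

Both objectives reduce to the following problem, in which weights may be rational.

\begin{definition}
A \emph{demand} is a finite set of pairs $(N,b)$ with $\emptyset\ne N\subseteq[c]$ and rational $b\in(0,1]^N$. Its \emph{width} is $c$ plus the number of distinct sets $N$ in it. A plan \emph{meets it with error $\eta$} if, for every pair $(N,b)$ and every response $y$, some $j\in N$ has $\util(x^j,y)\ge b_j-\eta$.
\end{definition}

\begin{theorem}\label{thm:core}
Given a discrete instance, a demand of width $g$ and $\eta>0$, one can either find a plan meeting the demand with error $\eta$, or correctly report that no plan meets it with error $0$. The time is $f(c,\eta)k^{O(g^2)}L^{O(1)}$. If $\sum_i\min\{1,w_i\}\le\Omega$, the time is $f(c,\eta,\Omega)L^{O(1)}$.
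\end{theorem}

We prove this in Section~\ref{sec:disc}. It implies our main theorem.

\begin{theorem}\label{thm:main}
Given a discrete or continuous instance, $c$, $u$ and $\eps\in(0,1)$, a deterministic algorithm finds a $((1-\eps)u,p_c(u))$-maximin $c$-strategy in time $f(c,\eps)k^{O(4^c)}L^{O(1)}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cont} below we may assume that the game is discrete. Divide the weights by $u$. For every family $\mathcal N$ of nonempty subsets of $[c]$, apply Theorem~\ref{thm:core} with $\eta=\eps$ to the demand $\{(N,\mathbf 1):N\in\mathcal N\}$. Its width is at most $c+2^c$. If a plan is returned, then against every $y$, the set of strategies that reach $1-\eps$ intersects every $N\in\mathcal N$. By linear programming, choose a distribution $\rho$ that maximizes
\[
\min\{\rho(W): W\subseteq[c]\text{ intersects every }N\in\mathcal N\}.
\]
Output the plan and distribution for which this minimum is largest.

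Let $(X^*,\rho^*)$ be optimal and take $\mathcal N=\{N:\rho^*(N)>1-p_c(u)\}$. Then $X^*$ meets the demand with error $0$, so a plan is returned. If $W$ intersects every member of $\mathcal N$, its complement is not in $\mathcal N$, and so $\rho^*(W)\ge p_c(u)$. Thus the minimum for this family is at least $p_c(u)$.
\end{proof}

\section{Continuous Colonel Blotto}\label{sec:cont}

Because our discrete algorithm accepts binary budgets, the continuous game is a special case.

\begin{lemma}\label{lem:cont}
Let $Q=k\,(ck+1)!$. The continuous game $\mathcal B(n,m,w)$ and the discrete game $\mathcal B(Qn,Qm,w)$ have the same $p_c(u)$ and $\opt_c$. Dividing a $c$-strategy of the latter by $Q$ preserves its guarantees.
\end{lemma}

\begin{proof}
If $X$ is integral, a real response $y$ stops the same strategies of $X/Q$ as $\lfloor Qy\rfloor$ stops in $X$. This gives the last claim.

Conversely, let $X$ be a continuous plan. Call a tuple $(R_1,\dots,R_k)$ of subsets of $[c]$ \emph{expensive} if $\sum_iX_i[R_i]>m$. Fix a sorting permutation for each column. Maximize $\sigma\in[0,1]$ over plans $X'$ sorted by these permutations, subject to $\sum_iX'_i[R_i]\ge m+\sigma$ for all expensive tuples. The plan $X$ shows that the optimum is positive. This linear program has $ck+1$ variables, coefficients in $\{0,\pm1\}$ and integer right-hand sides. By Cramer's rule, an optimal vertex has $\sigma\ge1/(ck+1)!$.

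The plan $\lfloor QX'\rfloor$ is feasible for budget $Qn$. Against it, each expensive tuple costs more than $Q(m+\sigma)-k\ge Qm$. So whatever player 2 can stop in this plan, he can also stop in $X$.
\end{proof}

Note that $Q$ has only $O(ck\log(2ck))$ bits.

\section{Discrete Colonel Blotto}\label{sec:disc}

This section proves Theorem~\ref{thm:core}. Let $1/\delta=\max\{9,\lceil9/\eta\rceil\}$. Throughout, $f$ stands for $f(c,\eta)$, and $k$ is the original number of battlefields.

\paragraph{The algorithm in outline.} Steps 1--3 produce instances $I_1,I_2,I_3$ with the same budgets and increasingly simple weights. Step 4 solves $I_3$ exactly, and the solution is then carried back. We measure the losses as follows.

\begin{definition}
A plan $X'$ \emph{$\alpha$-dominates} a plan $X$, possibly of another instance, if for every response $y'$ to $X'$ there is a response $y$ to $X$ with
\[
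\util(x'^j,y')\ge\min\{1,\util(x^j,y)\}-\alpha\qquad\text{for all }j\in[c].
\]
\end{definition}

These losses add under composition. Passing to an $\alpha$-dominating plan increases the error for any demand by at most $\alpha$.

\begin{observation}[Merging]\label{obs:merge}
If a bid on the sum of aligned columns $z_1,\dots,z_r$ stops the set $R$, then the bids $z_1[R],\dots,z_r[R]$ stop $R$ on each column and cost no more in total.
\end{observation}

This is just the linearity of $z\mapsto z[R]$.

\subsection{Simplifying the Weights}

\paragraph{Step 1: Rounding.} Cap the weights at $1$, round them down to powers of $1/(1+\delta)$, and delete the battlefields whose weight is now below $\delta/k$. Call the result $I_1$. Every original plan is $2\delta$-dominated by its restriction to $I_1$. Every plan of $I_1$ is $0$-dominated by the same plan in the original instance.

\paragraph{Step 2: Cutting.} Let $F=(c+1)^c$ and $\theta=\delta/F^2$. A battlefield of $I_1$ is \emph{light} if its weight is at most $\theta$. For a set $\mathcal T$ of at most $F$ light weights, define $I_2(\mathcal T)$ by changing each light battlefield $i$ as follows. If no element of $\mathcal T$ is at most $w_i$, delete $i$. Otherwise let $\tau(i)$ be the largest such element.
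\begin{itemize}
\item If $w_i<\tau(i)/\delta^3$, keep $i$.
\item Otherwise \emph{cut} $i$ into $q_i=\lfloor\delta^2w_i/\tau(i)\rfloor$ \emph{pieces}, each of weight $\tau(i)/\delta^2$.
\end{itemize}
The pieces of $i$ have total weight in $[(1-\delta)w_i,w_i]$, and $q_i\le k$. So $I_2(\mathcal T)$ has at most $k^2$ battlefields, each of weight at least $\delta/k$. The number of its distinct weights is at most
\[
T=\big\lceil 1+\log_{1+\delta}(1/\theta)+F\big(2+\log_{1+\delta}\delta^{-3}\big)\big\rceil\le f .
\]
There are at most $(2+\log_{1+\delta}(k/\delta))^F\le fk$ sets $\mathcal T$, and we try them all.

\begin{lemma}\label{lem:cut}
\emph{(a)} Every plan of $I_1$ is $4\delta$-dominated by a plan of $I_2(\mathcal T)$ for some $\mathcal T$.
\emph{(b)} From any plan of any $I_2(\mathcal T)$ one can compute a plan of $I_1$ that $\delta$-dominates it.
\end{lemma}

\begin{proof}
(a) Let $0=t_0<t_1<\dots<t_r$ be the distinct values among $0,z^1,\dots,z^c$ for a column $z$. Its \emph{gaps} are the positive integers $t_l-t_{l-1}$. Its \emph{pattern} is the map that sends $j$ to the index $l$ with $z^j=t_l$. There are at most $F$ patterns. Columns with the same pattern are aligned, and adding them adds their gaps.

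\emph{Moving troops to heavier battlefields.} Treat separately each pattern $P$ of a nonzero column on a light battlefield. At first, all light battlefields with pattern $P$ are \emph{free}. While one is free, make the heaviest free battlefield $i$ a \emph{host}. Then repeatedly make the lightest free battlefield a \emph{guest} of $i$, as long as the total weight of its guests stays at most $\delta w_i$. Finally, move the column of every guest onto its host. By Observation~\ref{obs:merge}, every response to the new plan yields a response to the old plan under which each strategy wins at most $1+\delta$ times as much. So the new plan $\delta$-dominates the old one.

Let $\tau_P$ be the weight of the last host. Every host $i$ has $w_i\ge\tau_P$, and we claim that
\begin{equation}\label{eq:gaps}
\text{every gap of $i$ is now at least }\delta w_i/\tau_P .
\end{equation}
For the last host this holds because gaps are at least $1$. Suppose an earlier host $i$ has $s$ guests. The last host was free while they were chosen, so these guests and the first rejected candidate each weigh at most $\tau_P$. Hence $(s+1)\tau_P>\delta w_i$. Each gap of $i$ is a sum of $s+1$ positive integers, which proves~\eqref{eq:gaps}.

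\emph{Distributing troops over the pieces.} Let $\mathcal T$ consist of the weights $\tau_P$. Then every deleted battlefield is empty. If a host $i$ with pattern $P$ is cut, then $\tau(i)\ge\tau_P$, so by~\eqref{eq:gaps} its gaps $a_1,\dots,a_r$ are at least $q_i/\delta$. Divide each gap among the pieces as evenly as possible. Each piece has pattern $P$, and its $l$th gap is at most $a_l/q_i+1\le(1+\delta)a_l/q_i$. Pieces of empty battlefields stay empty. This defines a plan of $I_2(\mathcal T)$.

Fix a response $y'$ to it, and consider a cut host $i$. Say that a bid \emph{pays} gap $l$ of a column if it is at least that column's value $t_l$. Let $\phi_l$ be the fraction of the pieces of $i$ on which gap $l$ is unpaid, and let $\psi_l=\min\{1,(1+\delta)\phi_l\}$. Both sequences are nondecreasing in $l$. The unpaid parts of $a_l$ sum to at most $\psi_la_l$, so $y'$ spends at least $\sum_l(1-\psi_l)a_l$ on the pieces.

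On $i$ itself, draw $\xi\in[0,1)$ uniformly and pay exactly the gaps with $\psi_l\le\xi$. The expected cost is $\sum_l(1-\psi_l)a_l$. A strategy with $P(j)=l\ge1$ wins $\psi_lw_i$ in expectation, whereas on the pieces it wins at least $(1-\delta)\phi_lw_i$. So expected winnings grow by a factor of at most $(1+\delta)/(1-\delta)$.

To remove the randomness, consider the linear program whose variables are a distribution over $t_0,\dots,t_r$ for each cut host. It minimizes the expected cost, subject to $c$ constraints saying that no strategy's total expected winnings increase. An optimal vertex randomizes on at most $c$ hosts. Bid $0$ on those, which gives each strategy at most $c\theta\le\delta$ more. Copy $y'$ on the battlefields that were kept. We obtain a legal response $y$ with
\[
\util(x^j,y)\le\tfrac{1+\delta}{1-\delta}\,\util(x'^j,y')+\delta ,
\]
where $x^j$ and $x'^j$ are the strategies before and after cutting. Hence $\util(x'^j,y')\ge\min\{1,\util(x^j,y)\}-3\delta$. The two stages together lose $4\delta$.

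(b) Fix $\tau\in\mathcal T$ and list the pieces of the battlefields with $\tau(i)=\tau$, one battlefield after another. These pieces have equal weights, so we may permute their columns freely. Assign a sorting permutation to each column, and rearrange so that columns with the same permutation are consecutive. Then all but fewer than $c!$ of these battlefields have aligned pieces. Give each such battlefield the sum of the columns of its pieces, and leave the exceptions empty. The exceptions weigh at most $F\,c!\,\theta\le\delta$ over all $\tau$. Observation~\ref{obs:merge} completes the proof.
\end{proof}

\paragraph{Step 3: Forming blocks.} Fix $\mathcal T$ and write $I_2=I_2(\mathcal T)$. A \emph{class} is the set of battlefields of one weight. We first prove a form of the balancing lemma of~\cite{BBD19}.

\begin{lemma}\label{lem:balance}
Every plan of $I_2$ is $0$-dominated by one with at most $(c+1)!$ distinct columns in each class.
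\end{lemma}

\begin{proof}
Let $z,z'$ be aligned columns in one class and let $s=z+z'$. Replace them by $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$. Stopping $R$ on the first and $R'$ on the second now costs
\[
\lfloor s[R]/2\rfloor+\lceil s[R']/2\rceil\ge\lfloor(s[R]+s[R'])/2\rfloor .
\]
The integers $z[R]+z'[R']$ and $z[R']+z'[R]$ sum to $s[R]+s[R']$, so one of them is at most this cost. Thus the new plan $0$-dominates the old one.

Among all $0$-dominating plans, minimize $\sum_{i,j}(x_i^j)^2$, and subject to this maximize $\sum_i(\sum_jx_i^j)^2$. By the first criterion, aligned columns in a class differ by at most $1$ in each coordinate. The replacement then produces their coordinatewise minimum and maximum, so by the second criterion they are comparable. The columns of a class sorted by one permutation therefore form a chain in a unit cube. Such a chain has at most $c+1$ elements.
\end{proof}

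Let $q=(c+1)!+1$ and $\gamma=\delta/(2Tq)$. Suppose class $a$ has $K_a$ battlefields of weight $\omega_a$. Let $\beta_a\in\{1,2,4,\dots\}$ be least with $\beta_a\omega_a\ge\gamma$. If $\beta_a>1$, then $\beta_a\omega_a<2\gamma$. In particular $\beta_a\le k$.

In $I_3$, class $a$ consists of $k_a=\lfloor K_a/\beta_a\rfloor$ battlefields of weight $\beta_a\omega_a$, which we call \emph{blocks}. A plan of $I_3$ is \emph{regular} if each class $a$ has at most $q$ distinct columns, all divisible by $\beta_a$.

\begin{lemma}\label{lem:block}
\emph{(a)} Every plan of $I_2$ is $\delta$-dominated by a regular plan of $I_3$.
\emph{(b)} From any regular plan one can compute a plan of $I_2$ that $\delta$-dominates it.
\end{lemma}

\begin{proof}
(a) Apply Lemma~\ref{lem:balance}. In class $a$, merge the copies of each column in groups of $\beta_a$, discard the remainder, and leave unused blocks empty. The discarded weight is at most $2\gamma Tq=\delta$. Now use Observation~\ref{obs:merge}.

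(b) Replace each block with column $\beta_az$ by $\beta_a$ battlefields with column $z$. Given a response in $I_2$, consider the battlefields arising from one column of one class. Sort their bids and divide them into consecutive runs of length $\beta_a$, one per block. On each block, bid $\beta_a$ times the least bid of its run. This costs no more. A strategy wins an initial segment of the sorted battlefields, and it wins exactly the blocks whose runs intersect that segment. The excess is at most $(\beta_a-1)\omega_a\le2\gamma$. Summing over at most $Tq$ columns gives $\delta$.
\end{proof}

\subsection{Solving the Simplified Instance}

\paragraph{Step 4: Enumerating layouts.} We decide exactly whether some regular plan meets a given demand of width at most $g$ with error $0$. Give each class $q$ \emph{slots}. A \emph{layout} assigns to each slot $t$ a permutation $\pi_t$ and an integer count $\kappa_t\ge0$, such that the counts in class $a$ sum to $k_a$. A regular plan is described by a layout and by columns $z_t$ sorted by $\pi_t$, where $z_t$ is placed on $\kappa_t$ blocks. Given $\pi_t$, we regard $z_t[R]$ as a linear form. Let $\bar w_t\ge\gamma$ be the weight of a block in slot $t$.

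A \emph{concession} for a pair $(N,b)$ is a family of integers $r_{t,S}\ge0$, indexed by slots $t$ and nonempty sets $S\subseteq N$, such that
\[
\sum_Sr_{t,S}\le\kappa_t\quad\text{for all }t,\qquad \sum_t\sum_{S\ni j}\bar w_tr_{t,S}<b_j\quad\text{for all }j\in N .
\]
It describes the response that pays to stop $N\setminus S$ on $r_{t,S}$ blocks of slot $t$, and pays to stop $N$ on all other blocks. Player 2 can hold every $j\in N$ below $b_j$ if and only if one of these responses costs at most $m$. Every concession has $\sum_{t,S}r_{t,S}\le H:=\lceil c/\gamma\rceil$.

Introduce an integer variable $d_N$ for each set $N$ in the demand. It bounds what player 2 can save by conceding. Let $\Lambda$ be the lattice of integer vectors $v=((z_t)_t,(d_N)_N)$ in which $\beta_a$ divides $z_t$ for each slot $t$ of class $a$. A layout extends to a plan meeting the demand if and only if some $v\in\Lambda$ satisfies
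\begin{gather}
0\le z_t^{\pi_t(1)}\le\dots\le z_t^{\pi_t(c)},\qquad d_N\ge0,\qquad
\sum_{t,S}r_{t,S}\big(z_t[N]-z_t[N\setminus S]\big)\le d_N,\label{eq:cone}\\
\sum_t\kappa_tz_t^j\le n,\qquad \sum_t\kappa_tz_t[N]-d_N\ge m+1,\label{eq:budget}
\end{gather}
for all $t$, $j$, pairs $(N,b)$ and their concessions $r$. For a fixed layout this is an integer program in at most $f$ variables, which we can solve in time $fL^{O(1)}$. Trying all layouts would take $k^f$ steps. The next lemma avoids this. It uses that~\eqref{eq:cone} is homogeneous with bounded coefficients, and that~\eqref{eq:budget} has at most $g$ rows.

\begin{lemma}\label{lem:counts}
If some layout is feasible, then there are a feasible layout and a choice of one \emph{leader} slot in each class such that
\[
\prod_{t\text{ not a leader}}(\kappa_t+1)\le fk^{9g^2}.
\]
\end{lemma}

\begin{proof}
Start with a feasible $(\pi,\kappa,v)$. We keep $\pi$, and change first $v$ and then $\kappa$.

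\emph{Simplifying the columns.} The system~\eqref{eq:cone} defines a pointed cone of dimension at most $f$, with integer coefficients bounded by $H$. By Cramer's rule, it is generated by at most $f$ integer vectors with entries at most $f$. Multiply these by $\max_a\beta_a\le k$. Since the $\beta_a$ are powers of two, the resulting generators $R_l$ lie in $\Lambda$. Their entries are at most $fk$. Write $v$ as a nonnegative combination of them and round the coefficients down. This gives
\[
v=v_0+\sum_l\mu_lR_l,\qquad\mu_l\in\mathbb Z_{\ge0},
\]
where $v_0$ lies in the cone and in $\Lambda$, and has entries at most $fk$.

Let $A_l\in\mathbb Z^g$ list the left-hand sides of~\eqref{eq:budget} evaluated at $R_l$. Since $\sum_t\kappa_t\le k^2$, its entries are at most $\Delta=fk^3$ in absolute value. Replace $\mu$ by the lexicographically least nonnegative integer vector with the same value of $\sum_l\mu_lA_l$. Then $v$ remains feasible. By Cramer's rule, any $g+1$ of the $A_l$ have a nonzero integer dependence with coefficients bounded by $g!\Delta^g$. If the corresponding $g+1$ entries of $\mu$ all exceeded this bound, then adding or subtracting the dependence would make $\mu$ lexicographically smaller. So at most $g$ entries exceed it, and
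\begin{equation}\label{eq:decomp}
v=v_*+\sum_{l\in J}\mu_lR_l,\qquad |J|\le g,\qquad\|v_*\|_\infty\le fk^{3g+1}.
\end{equation}

\emph{Simplifying the counts.} Let $e$ be an integer vector indexed by slots. Its \emph{signature} $\Phi(e)$ lists the sums $\sum_te_tz_t^j$ and $\sum_te_tz_t[N]$, with the columns $z_t$ taken in turn from $v_*$ and from each $R_l$, $l\in J$. The map $\Phi$ is linear. On vectors with $\|e\|_1\le2k^2$, the number of its values is at most
\[
f\cdot(k^{3g+3})^g\cdot(k^3)^{g^2}\le fk^{9g^2}.
\]

Call slot $t$ \emph{large} if $\kappa_t\ge H$. Call a nonnegative integer vector $\kappa'$ \emph{admissible} if it has the same class totals and the same signature as $\kappa$, and agrees with $\kappa$ outside the large slots. Then $(\pi,\kappa',v)$ is feasible. Indeed, by~\eqref{eq:decomp} the left-hand sides of~\eqref{eq:budget} are unchanged. Moreover, a concession uses at most $H$ blocks, so every concession for $\kappa'$ is also one for $\kappa$.

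Let $\kappa'$ be the lexicographically least admissible vector. In each class that has a large slot, choose as leader a large slot with maximum $\kappa'_t$. Choose the other leaders arbitrarily. Let $E$ be the set of large slots that are not leaders.

Consider the integer vectors $\nu$ with $0\le\nu_t\le\kappa'_t/q$ for $t\in E$. Extend each by zero on the other non-leaders, and set its leader entries so that all class totals are zero. Then $\|\nu\|_1\le2k^2$. Suppose two such vectors have the same signature, and let $e\ne0$ be their difference. It vanishes outside the large slots, has zero class totals, and satisfies $\Phi(e)=0$. Also $|e_t|\le\kappa'_t$ for all $t$; for a leader, this holds because its class has only $q$ slots. So both $\kappa'+e$ and $\kappa'-e$ are admissible, contradicting the choice of $\kappa'$.

The signatures are therefore distinct, and
\[
\prod_{t\in E}\big(\lfloor\kappa'_t/q\rfloor+1\big)\le fk^{9g^2}.
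\]
Finally, $\kappa'_t+1\le q(\lfloor\kappa'_t/q\rfloor+1)$ for $t\in E$, and $\kappa'_t+1\le H$ for the other non-leaders. There are at most $f$ slots, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Subtract $7\delta$ from every $b_j$, and drop the pairs that now have a nonpositive entry, since every plan satisfies them. For every $\mathcal T$, build $I_3$ and solve~\eqref{eq:cone}--\eqref{eq:budget} for all layouts allowed by Lemma~\ref{lem:counts}. If some plan meets the original demand with error $0$, then Step 1 and Lemmas~\ref{lem:cut}(a) and~\ref{lem:block}(a) lose $2\delta+4\delta+\delta=7\delta$. So one of these programs is feasible. By Lemmas~\ref{lem:block}(b) and~\ref{lem:cut}(b), any solution gives an original plan with error $9\delta\le\eta$.

There are at most $f$ choices of permutations and leaders, and the non-leader counts determine the leader counts. The number of $d$-tuples of positive integers with product at most $P$ is at most
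\[
\sum_{s_1,\dots,s_d\ge1}\Big(\frac{P}{s_1\cdots s_d}\Big)^2\le2^dP^2,
\]
and depth-first search lists them. Hence we solve $fk^{O(g^2)}$ programs.

If $\sum_i\min\{1,w_i\}\le\Omega$, then $I_3$ has at most $\Omega/\gamma$ blocks. In that case there are only $f(c,\eta,\Omega)$ layouts, and we try them all.
\end{proof}

\section{Extension to Maximin Strategies}\label{sec:exp}

Let $h=\lfloor m/n\rfloor+1$. Sort the weights so that $w_1\ge w_2\ge\cdots$, and put $w_i=0$ for $i>k$. If $c<h$ or $k<h$, player 2 can stop every strategy everywhere, and $\opt_c=0$. Assume from now on that $c,k\ge h$. Define
\[
A_r=w_r+w_{2r}+\dots+w_{nr},\qquad\text{so that}\qquad\sum_{i=r}^{rn}w_i\le rA_r\quad\text{and}\quad nw_{rn}\le A_r .
\]

\begin{lemma}\label{lem:lower}
In the discrete game, $\opt_c\ge w_h/h$. If $c\ge r>h$, then also $\opt_c\ge A_r/(2r)$.
\end{lemma}

\begin{proof}
For the first bound, put all troops on a uniformly random battlefield in $[h]$. Since $m<hn$, one of these choices wins.

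For the second, assume $A_r>0$. Give strategy $j\in[r]$ the battlefields $j,j+r,\dots,j+(n-1)r$, whose total weight is at least $A_r$. On these, $\sum_i\lfloor2nw_i/A_r\rfloor\ge n$. So strategy $j$ can place $n$ troops with $x^j_i\le2nw_i/A_r$. The $r$ strategies use disjoint battlefields and $m<(r-1)n$. Hence more than $n$ troops are on battlefields where they are not stopped, and these battlefields weigh more than $A_r/2$. Play the strategies uniformly.
\end{proof}

Next we show that a large support is unnecessary. The error must be small relative to $\opt_c$, which can be far below the total weight.

\begin{lemma}\label{lem:sparse}
Let $1/\eps$ be an integer, $s=(34(h+1)^2/\eps^2)^2$ and $c_0=s+h$. In both variants, $\opt_{c_0}\ge(1-\eps)^2\opt_c$ for every $c\ge c_0$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:cont} does not change $h$, so we may assume that the game is discrete. Let $V=\opt_c$, $r=h+1$ and $J=\{i:w_i>hV/\eps\}$. By Lemma~\ref{lem:lower}, $|J|<h$ and $A_r\le2rV$. The \emph{head} $[rn]\setminus J$ has total weight at most $h^2V/\eps+2r^2V\le3r^2V/\eps$. Each battlefield of the \emph{tail} $\{i:i>rn\}$ weighs at most $2rV/n$.

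Draw $s$ independent samples from an optimal $c$-strategy. Let $G_i(t)=\Pr[0<x_i\le t]$, let $\hat G_i$ be its empirical version, and let $E_i=\max_t|\hat G_i(t)-G_i(t)|$. By symmetrization, $\mathbb E E_i^2$ is at most $4/s^2$ times the expected maximal square of a $\pm1$ random walk that has one step for each sample with $x_i>0$. Doob's $L^2$ inequality then gives $\mathbb EE_i^2\le16G_i(n)/s$. Note also that $\sum_iG_i(n)\le n$.

We have $\Pr[x_i>t]=G_i(n)-G_i(t)$ and $G_i(0)=0$, and a response has at most $m\le rn$ nonzero entries. So for all responses at once, passing to the sample changes the expected utility outside $J$ by at most
\[
2\sum_{\text{head}}w_iE_i+\Big|\sum_{\text{tail}}w_i\big(\hat G_i(n)-G_i(n)\big)\Big|+\frac{2rV}{n}\Big(rn\sum_{\text{tail}}E_i^2\Big)^{1/2}.
\]
The middle term is the deviation of an average of $s$ independent variables in $[0,2rV]$. The three terms therefore have expectations at most $24r^2V/(\eps\sqrt s)$, $2rV/\sqrt s$ and $8r^{3/2}V/\sqrt s$. These sum to at most $\eps V$. Fix a sample whose error is at most $\eps V$.

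For each $i\in J$, put all troops on $i$ with probability $\eps/h$. With the remaining probability, which is at least $1-\eps$, play a uniform member of the sample. If $y_i<n$ for some $i\in J$, we gain at least $\eps w_i/h>V$. Otherwise the optimal strategy wins nothing in $J$, so the sample earns at least $(1-\eps)V$.
\end{proof}

\begin{theorem}\label{thm:exp}
Given a discrete or continuous instance, any $c$ and $\eps\in(0,1)$, a deterministic algorithm finds a $c$-strategy guaranteeing $(1-\eps)\opt_c$ in time $f(h,\eps)k^{O(h^2)}L^{O(1)}$. Unless $c=h$, the time is $f(h,\eps)L^{O(1)}$.
\end{theorem}

\begin{proof}
It suffices to achieve the ratio $1-6\eps$ when $1/\eps\ge6$ is an integer. Replace $c$ by $\min\{c,c_0\}$, which loses at most a factor $(1-\eps)^2$. Then make the game discrete by Lemma~\ref{lem:cont}. A plan uses at most $cn$ battlefields, so we keep only the $cn$ heaviest.

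Let $V_0=w_h/h$ if $c=h$, and $V_0=\max\{w_h/h,A_c/(2c)\}$ if $c>h$. By Lemma~\ref{lem:lower}, $V_0\le\opt_c$. Put $M=c/\eps$ and $\eta=\eps/M$. We try every $V=V_0(1+\eps)^l$, $l\ge0$, up to $\sum_iw_i$, and every distribution $\rho$ on $[c]$ whose entries are positive multiples of $1/M$. For each choice, divide the weights by $MV$ and apply Theorem~\ref{thm:core} to the demand
\[
\Big\{([c],b):\ b\in\{\eta,2\eta,\dots,1\}^c,\ \textstyle\sum_j\rho_jb_j\le(1-\eps)/M\Big\}.
\]
We output a returned plan with the largest $V$, together with its $\rho$.

Let $(X^*,\rho^*)$ be optimal. Some $V$ lies in $[\opt_c/(1+\eps),\opt_c]$. Rounding $(1-\eps)\rho^*$ up to positive multiples of $1/M$ adds at most $c/M=\eps$ in total, so some $\rho$ satisfies $\rho\ge(1-\eps)\rho^*$. With these choices, $X^*$ guarantees $(1-\eps)/M$ in the scaled weights. It therefore meets the demand with error $0$, and a plan is returned.

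Conversely, suppose that a returned plan has scaled utilities $U_j$ against some response, with $\sum_j\rho_jU_j<(1-3\eps)/M$. Let $b_j$ be the least multiple of $\eta$ exceeding $U_j+\eta$. Then $\sum_j\rho_jb_j<(1-\eps)/M$, and so $b_j<1$ for all $j$. Thus $([c],b)$ belongs to the demand and is violated by more than $\eta$, a contradiction. So every returned plan guarantees $(1-3\eps)V$ in the original weights, and the overall ratio is at least $1-6\eps$.

The demand has width at most $c+1$, which gives the time bound for $c=h$. If $c>h$, the scaled weights satisfy $\sum_i\min\{1,w_i\}\le c+cA_c/V_0\le c+2c^2$, and the second bound of Theorem~\ref{thm:core} applies.
\end{proof}

\section{Further Complexity Results}\label{sec:hard}

\begin{theorem}\label{thm:hard}
The following problems are NP-hard even when all numbers are written in unary.
\begin{enumerate}
\item For any fixed $c\ge1$ in the discrete game: distinguishing $p_c(u)\ge1/c$ from $p_c(u)=0$, and distinguishing $\opt_c\ge u-\frac14$ from $\opt_c\le u-1$.
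\item For any fixed $c\ge2$ in the continuous game: distinguishing $p_c(u)\ge1/c$ from $p_c(u)=0$.
\end{enumerate}
In these cases, unless $\mathrm P=\mathrm{NP}$, the guarantees of Theorems~\ref{thm:main} and~\ref{thm:exp} cannot be achieved in time polynomial in $L$, $n$, $m$ and $1/\eps$.
\end{theorem}

Notation in this section is local. Call a plan \emph{good} if, against every response, one of its strategies obtains at least $u$. Adding troops never hurts, so we assume that strategies use all $n$ troops.

\paragraph{The construction.} We reduce from \textsc{Vertex Cover}. By taking six disjoint copies of the input graph, we get a graph on $[\nu]$ and a number $K\le\nu$ such that either there is a cover of size $K$ (\emph{yes}), or every cover has size at least $K+6$ (\emph{no}). Let
\[
s_v=2\nu v^2+v,\qquad S=\sum_vs_v,\qquad B=3S,\qquad D=5B-1 .
\]
Create an \emph{item} of size $B+s_v$ for each vertex $v$, and one of size $3B-s_v-s_{v'}$ for each edge $vv'$. All sizes lie in $[B,D]$. Let $z$ be the number of these \emph{graph items} and $A_0$ their total size.

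A set of items is \emph{tight} if its size is $D+1=5B$. The tight sets of graph items are exactly the triples $\{v,v',vv'\}$. Indeed, two edges are too large, and the size of a nonempty set of vertices is not a multiple of $B$. A single edge $vv'$ needs exactly two vertices $a,a'$, with $s_a+s_{a'}=s_v+s_{v'}$. This sum determines $a+a'$ and $a^2+a'^2$, and hence $\{a,a'\}=\{v,v'\}$. In a no-instance, therefore, at least $K+6$ graph items are needed to hit all these triples.

An item of size $a$ becomes a battlefield of weight $Da$. We add $M$ \emph{fillers}, each of size $1$ and weight $D+1$, and set $u=D(D+1)+1$. A set of battlefields \emph{fits} if its weight is less than $u$. Its weight is $D$ times its size plus its number of fillers. So \emph{a set fits if and only if it has size at most $D$ or is a tight set of items.}

\begin{lemma}\label{lem:hard1}
Let $M=(z+2)D$, $n=M+A_0-K$ and $m=n-D-1$. The discrete game has a good plan with $c=1$ if and only if we started from a yes-instance.
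\end{lemma}

\begin{proof}
A strategy is good exactly when every fitting set carries at most $D$ troops. Given a cover of size $K$, give each battlefield as many troops as its size, and remove one troop from each vertex of the cover. This strategy is good.

Conversely, let $x$ be good. The items carry at most $zD$ troops, so the fillers carry more than $D$. Any $D$ fillers fit, so more than $D$ fillers are nonempty. A battlefield of size $a$ fits together with $D-a$ other nonempty fillers, so it carries at most $a$ troops. The total size is $n+K$, so at most $K$ items carry fewer troops than their size. These items must hit every tight set.
\end{proof}

For the continuous game, add $2(z+1)(D+1)$ further items of size $1$, called \emph{pebbles}. Let $A$ be the total size of all items, and let $\alpha=A_0-KB-S$. A set of items is \emph{free} if it has no tight subset. In a yes-instance, the graph items outside a cover of size $K$ form a free set of size at least $\alpha$. In a no-instance, a free set omits at least $K+6$ graph items and contains at most $D$ pebbles. Its size is then at most $A_0-(K+6)B+D\le\alpha-1$. Define
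\[
M=20AD^2,\qquad\zeta=\frac1{D(D+1)},\qquad\Gamma=\frac MD+\frac A{D+1}+\alpha\zeta,
\]
\[
n=2\Gamma/\zeta-1,\qquad d=8/\zeta,\qquad m=2n-d .
\]
The numbers $n,d,m$ are polynomially bounded integers. They satisfy $d\le n$ and $d/n=4/(\Gamma-\zeta/2)$. Also $\Gamma\ge20AD>2/\zeta$.

\begin{lemma}\label{lem:hard2}
This continuous game has a good plan with $c=2$ if and only if we started from a yes-instance.
\end{lemma}

\begin{proof}
Let $I$ be a free set of size at least $\alpha$. Put $I$ on side 1 and the other items on side 2. Define the \emph{load} of a battlefield to be its size divided by $D$ for fillers and members of $I$, and its size divided by $D+1$ otherwise. The total load is at least $\Gamma$. Divide the fillers so that the loads $\Gamma_1,\Gamma_2$ of the two sides differ by at most $1$, which is possible because $M\ge A$. Every fitting subset of one side has load at most $1$.

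Let $x^j$ spread $n$ troops over side $j$ in proportion to load. To hold both strategies below $u$, player 2 needs at least $2n-n/\Gamma_1-n/\Gamma_2$ troops. This exceeds $m$, because
\[
\frac1{\Gamma_1}+\frac1{\Gamma_2}\le\frac4{\Gamma-1/\Gamma}<\frac dn .
\]

Conversely, suppose that $(x^1,x^2)$ is good in a no-instance. Let side 1 be $\{i:x_i^1\ge x_i^2\}$ and let side 2 be the rest. Put $e_i=|x_i^1-x_i^2|$ and $o=\sum_i\min\{x_i^1,x_i^2\}$. On each side the $e_i$ sum to $n-o$. Let $\sigma_j$ be the largest sum of the $e_i$ over a fitting subset of side $j$. Player 2 can match the smaller allocation on these two subsets and the larger allocation elsewhere. This holds both strategies below $u$ at cost $2n-o-\sigma_1-\sigma_2$. Hence $\sigma_1+\sigma_2<d-o$. In particular $o<n$, and $\sigma_j>0$ because singletons fit. For $\Gamma_j=(n-o)/\sigma_j$ we get
\[
\frac1{\Gamma_1}+\frac1{\Gamma_2}<\frac{d-o}{n-o}\le\frac dn=\frac4{\Gamma-\zeta/2}.
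\]
It follows that $\Gamma_1+\Gamma_2>\Gamma-\zeta/2$ and that each $\Gamma_j\ge4AD$. Side $j$ has at least $\Gamma_j$ battlefields, again because singletons fit. So it has $M_j\ge(A+1)D$ fillers. Let $A_j$ be the total size of its items.

One side, say side 2, has at least $(z+1)(D+1)$ pebbles. Complete each of its graph items with pebbles, forming disjoint tight sets. At least $D+1$ pebbles remain. Any $D+1$ pebbles fit, and so do any $D$ fillers. Adding the bounds for the tight sets, and averaging over the remaining pebbles and over the fillers, gives
\[
\Gamma_2\le M_2/D+A_2/(D+1).
\]
On side 1, remove disjoint tight sets until a free set $I$ remains. Complete each item of $I$ with fillers to size $D$. At least $D$ fillers remain, and the same averaging gives
\[
\Gamma_1\le M_1/D+A_1/(D+1)+\zeta\size(I).
\]
Since $\size(I)\le\alpha-1$, we obtain $\Gamma_1+\Gamma_2\le\Gamma-\zeta$, a contradiction.
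\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $c'=1$ in the discrete case and $c'=2$ in the continuous case. To the instance of Lemma~\ref{lem:hard1} or~\ref{lem:hard2}, add $c-c'$ battlefields of weight $4cu^2$, and give player 2 another $(c-c')n$ troops.

In a yes-instance, extend a good plan by one strategy for each new battlefield that puts all troops there. If player 2 stops all of these, he has at most $m$ troops left. So the extended plan is good, and $p_c(u)\ge1/c$. In the discrete case, playing each new strategy with probability $1/(4cu)$ and the old one otherwise guarantees an expected utility of at least $u-\frac14$.

In a no-instance, take any plan. Choose $c-c'$ of its strategies so that, on each new battlefield, one of them has the largest allocation. Player 2 plays their coordinatewise maximum, at cost at most $(c-c')n$. This stops them everywhere, and stops every strategy on the new battlefields. With $m$ more troops he holds the other $c'$ strategies to at most $u-1$. So $p_c(u)=0$ and $\opt_c\le u-1$.

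Finally, run a supposed fully polynomial scheme with $\eps=1/(2u)$. Utilities are integers, so the output distinguishes the two cases once we evaluate its guarantee. We can do so in polynomial time, since $c$ is fixed and the weights are polynomially bounded: a dynamic program over the battlefields finds the cheapest response for every vector of $c$ utilities.
\end{proof}

\end{document}
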